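# The Exact Sample Complexity of Adaptive Experiments under Arbitrary Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptive experiments whose error guarantee must hold for every sequence of exogenous confounders, observed or not. We determine their exact asymptotic sample complexity. It is governed by a game in which nature chooses the law of the whole confounding path, and under additive confounding the value of this game is a channel capacity. One algorithm attains it in every stationary ergodic environment. Without carryover effects, the same algorithm has the best worst-case constant over all nonstationary sequences. In the Gaussian $k$-armed problem, robustness to arbitrary additive confounding costs at most $k\log(1/\delta)$ extra samples to leading order, however small the gaps are.

## 1 Introduction

An experiment's error guarantee can rest on a model of the data or on the experimenter's own randomization. The sharp theory of adaptive experiments, which begins with Chernoff [1959], rests on a model. Randomized controlled trials are trusted because they do not need one: a time trend that nobody anticipated cannot invalidate them.

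Qin and Russo [2022] ask how far the two virtues can be combined. They show that deconfounded Thompson sampling (DTS) tolerates contexts arriving in any order, and that it attains the optimal sample complexity constant $\Gamma_\theta$ when contexts are i.i.d. Both guarantees depend on a model of the confounders. The first averages over a correctly specified Gaussian prior. The second assumes that whatever the contexts leave unexplained is independent Gaussian noise. The authors caution that DTS is unlikely to withstand adversarial reward patterns.

This paper removes the model of the confounders. We require error probability at most $\delta$ for *every* confounding sequence, and we find the number of samples this requires.

### 1.1 Our contributions

First, we identify the optimal constant. When the confounders follow a stationary ergodic law $P$, the best achievable sample size is asymptotic to $\log(1/\delta)/C(\theta,P)$, for a quantity $C$ defined in Section 5. One algorithm attains this for all $\theta$ and $P$ without knowing either. The model allows contexts, nonlinear confounding, carryover effects and selection from a finite policy class.

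Second, we analyze the same algorithm on arbitrary deterministic sequences. Without carryover, no sequence is harder for it than the hardest i.i.d. environment. It is therefore optimal in both worlds, with exact constants.

Third, Section 6 evaluates the price of robustness. In the model of Qin and Russo,
$$\Gamma_\theta\le 1/C\le\Gamma_\theta+\kappa k,$$
where $\kappa$ is a kurtosis constant of the contexts and equals one without contexts. Since $\Gamma_\theta$ scales as the inverse squared gaps, the price is negligible when effects are small. Without contexts, a simple procedure attains $\Gamma_\theta+k$ on deterministic sequences with the same empirical variance as the Gaussian noise.

Fourth, Section 7 shows that standard methods waste samples when confounders are serially correlated. Independent assignments and period-by-period martingale tests are both suboptimal. For the latter, the loss can be an arbitrarily large factor.

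## 2 Related literature

**Asymptotic efficiency.** Chernoff [1959] and Garivier and Kaufmann [2016] characterize sample complexity through a game between the experimenter and nature. Qin and Russo [2022, 2024] treat contexts and general costs. Cho and Kallus [2026] match the Gaussian constant for nonparametric rewards by relaxing exact error control. We keep exact error control and allow an environment that is neither independent nor stationary.

**Bandits with confounded rewards.** Greenewald et al. [2017], Krishnamurthy et al. [2018] and Kim et al. [2025] use randomization to cancel an arbitrary additive baseline. Srisawad et al. [2024] and Zierahn et al. [2026] study best-arm identification with shifting means, the setting closest to Section 6. We are not aware of an exact instance-dependent constant in this line of work. Abbasi-Yadkori et al. [2018] and Maynard-Zhang et al. [2026] study fixed-budget problems where the adversary also determines which arm is best. Here the correct answer depends on a fixed parameter, so their lower bounds do not apply.

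**Testing against arbitrary nuisances.** For a single test, convex hulls govern the error exponent against an adversary [Brandão et al., 2020, Modak et al., 2023]. Mutual information governs randomization tests on i.i.d. data [Bahadur and Raghavachari, 1972, Grünwald et al., 2024b]. These results anticipate the i.i.d. case of our formula. Lemma 2 is a version of the duality between bets and relative entropy in Grünwald et al. [2024a]. Our additions are the optimization of the design, the treatment of dependent and deterministic confounders, and a procedure that needs no knowledge of them.

**Information theory and design.** Our additive formula has the form of a compound feedback capacity [Cover and Pombra, 1989, Shrader and Permuter, 2009]. Competing with all finite-block schemes on an individual sequence is an idea from universal communication [Lomnitz and Feder, 2011]. Systematic designs for a known autoregressive model are classical [Kiefer and Wynn, 1984]. Bojinov et al. [2023] and Harshaw et al. [2024] optimize randomized designs for estimation error.

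## 3 Problem formulation

Period $t$ has an exogenous state $s_t=(x_t,y_t)\in\mathcal S=\mathcal X\times\mathcal Y$. The context $x_t$ is observed and $y_t$ is latent. The experimenter sees $x_t$, chooses an arm $I_t\in[k]$, and receives a reward
$$R_t\sim K(\cdot\mid\theta,I_{t-m:t},s_t),$$
which takes values in $\mathcal R$ and is drawn with fresh randomness. The kernel $K$ is known and $\theta\in\Theta$ is not. The integer $m\ge0$ is the length of any carryover effect. To *idle* is to play arm 1, and the system idles before period 1.

There is a finite set $\mathcal A$ of at least two answers. Answer $a$ is correct on $\Theta_a\subset\Theta$, and $\mathrm{Alt}_a=\Theta\setminus\Theta_a$.

**Assumption 1.** *The spaces $\Theta,\mathcal X,\mathcal Y,\mathcal R$ are compact metric spaces, and $K$ is weakly continuous in $(\theta,s)$. The sets $\Theta_a$ are disjoint, nonempty and open.*

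**Example 1** (Additive confounding). Let $m=0$ and
$$R_t=\langle\theta^{(I_t)},x_t\rangle+y_t,$$
with bounded contexts and $\Theta$ a closed ball. Answer $a$ is correct if $a$ is the unique maximizer of $\langle\theta^{(i)},x_{\rm pop}\rangle$, for a known vector $x_{\rm pop}$. This is the model of Qin and Russo with its Gaussian noise replaced by an arbitrary baseline $y_t$. Taking $\mathcal Y=\mathcal R=[-\infty,\infty]$ satisfies Assumption 1, so the baseline need not be bounded. The infinite values are only a device, and our lower bounds for this example use real sequences. The case *without contexts* is $x_t=x_{\rm pop}=1$.

**Example 2** (Other models). Assumption 1 covers rewards $N(\theta_{I_t}+y_t,\sigma^2)$ with bounded shifts, and binary rewards with log-odds $\theta_{I_t}+y_t$. Taking $m>0$ gives switchback experiments. Taking $\mathcal A$ to be a finite policy class gives policy learning.

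**Procedures and validity.** A procedure draws a random seed $\xi$. It then chooses arms, a stopping time $\tau\ge1$ and an answer $\hat a$ as functions of the seed and the observations so far.

**Definition 1.** *A procedure is $\delta$-valid if, for every $\lambda\in\Theta$ and every deterministic sequence $s$,*
$$\mathbb P_{\lambda,s}(\tau<\infty,\ \lambda\notin\Theta_{\hat a})\le\delta .$$

By averaging, the guarantee extends to any random sequence independent of the seed. In Example 1, declaring a winner when the best arms are tied counts as an error.

**Performance measures.** Write $L=\log(1/\delta)$ and let the true parameter be $\theta\in\Theta_{a^*}$. All limits involving $L$ are taken as $\delta\to0$. A family of $\delta$-valid procedures *achieves rate* $\rho$ in an environment if $\mathbb P(\tau\le L/\rho)\to1$. We also study $\mathbb E[\tau]/L$.

## 4 A universal algorithm

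A *design* of length $n$ is a sampling rule for $n$ periods. For a record $h=(x_t,i_t,r_t)_{t\le n}$, let $\pi(h)$ be the product of the propensities that the design gives to the arms in $h$.

For $\lambda\in\Theta$ and $s\in\mathcal S^n$, let $\nu_{\lambda,s}$ be the sum, over all $k^n$ fixed arm sequences, of the law of the record when that sequence is played. This measure is weakly continuous in $(\lambda,s)$. Because states do not react to arms, the record under any design has law
$$\pi(h)\,\nu_{\lambda,s}(dh).\tag{1}$$
Suppose a positive function $u$ satisfies
$$\int u\,d\nu_{\lambda,s}\le1\qquad\text{for all }\lambda\in\mathrm{Alt}_a,\ s\in\mathcal S^n.\tag{2}$$
Then the inverse-propensity-weighted statistic $u/\pi$ has mean at most one whenever $a$ is wrong. Large values are evidence for $a$.

For each $n$, fix a countable, uniformly dense set of positive continuous functions $u$. Fix also countable, uniformly dense sets of strictly positive continuous propensity functions. A *trial on $a$* is a design $\pi$ and a function $u$ from these sets that satisfy (2). It runs $\pi$, idles for $m$ periods, and has *payoff* $\log(u/\pi)$. Its *duration* is $N=n+m$. The *null trial* idles for one period and pays zero. List all trials as $T_0,T_1,\dots$, with $T_0$ the null trial.

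The algorithm treats trials as the arms of an adversarial bandit problem whose reward is evidence.

> **Algorithm 1.** Set $A_a=0$ for each answer $a$. Stage $r=1,2,\dots$ has $r^6$ epochs of $r$ periods each.
>
> The null trial is always eligible. Trial $T_j$ is eligible in stage $r$ if $j$, its duration and its largest absolute payoff are all at most $r$. Start a new copy of Exp3.P [Auer et al., 2002] on the eligible trials, tuned for $r^6$ rounds, rewards in $[-r^2,r^2]$ and failure probability $e^{-r}$. In each epoch:
>
> 1. Let Exp3.P choose a trial, with duration $N$ and answer $a$.
> 2. Idle for a uniformly random number of periods in $\{0,\dots,N-1\}$. Run as many complete copies of the trial as fit, then idle.
> 3. Report the total payoff to Exp3.P and add it to $A_a$.
>
> At the end of a stage, if some $A_a\ge\log(|\mathcal A|/\delta)$, stop and announce $a$.

The algorithm estimates neither $\theta$ nor the law of the states, and its sampling rule does not depend on $\delta$. It is meant to establish what is achievable and is not computationally practical. Section 6.3 gives a practical procedure for a special case.

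## 5 Result 1: exact sample complexity in both worlds

### 5.1 The complexity measure

Let $M^\pi_{\lambda,Q}$ be the law of the record under design $\pi$ when the parameter is $\lambda$ and the states have joint law $Q$. For a stationary law $P$, define
$$D_n(\pi,\lambda)=\min_{Q}D_{\rm KL}\big(M^\pi_{\theta,P}\,\big\|\,M^\pi_{\lambda,Q}\big),$$
where $Q$ ranges over all laws on $\mathcal S^n$. Set
$$C_n(\theta,P)=\sup_\pi\inf_{\lambda\in\mathrm{Alt}_{a^*}}D_n(\pi,\lambda),\qquad C(\theta,P)=\sup_n\frac{C_n(\theta,P)}{n+m}.\tag{3}$$

In Chernoff's game, nature explains the data with a different parameter. Here it may also invent a confounding path. It knows the design, but it must draw the path without seeing the seed.

### 5.2 Optimality in stationary environments

Let $\alpha(n)$ denote the strong mixing coefficients of $P$.

**Proposition 1.** *Under Assumption 1, Algorithm 1 is $\delta$-valid. For every $\theta\in\Theta_{a^*}$ and every stationary ergodic $P$, the following hold with $C=C(\theta,P)$.*

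*(a) Algorithm 1 satisfies $\limsup\tau/L\le1/C$ almost surely.*

*(b) Every $\delta$-valid procedure satisfies, for all $n$,*
$$\mathbb P(\tau\le n)\le\delta+\frac{(n+m)C+\log2}{L}.$$
*Hence $C$ is the supremum of the achievable rates.*

*(c) If $\sum_n n^2\alpha(n)<\infty$, then Algorithm 1 satisfies $\mathbb E[\tau]/L\to1/C$, and every family of $\delta$-valid procedures satisfies $\liminf\mathbb E[\tau]/L\ge1/C$.*

The lower bounds apply even to procedures tailored to $(\theta,P)$. For independent states, a single period determines $C$.

**Proposition 2.** *If $m=0$ and $P$ is i.i.d., then $C(\theta,P)=C_1(\theta,P)$.*

### 5.3 Robustness to arbitrary nonstationarity

For a deterministic sequence $s$, let $P_t$ be the uniform distribution over its shifts $(s_j,s_{j+1},\dots)$ with $j\le t$. Let $\mathcal P(s)$ be the set of weak limit points of $(P_t)$. It is a nonempty compact set of stationary laws. For stationary $P$, let $\bar C(\theta,P)$ be the average of $C(\theta,\cdot)$ over the ergodic components of $P$.

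**Proposition 3.** *Under Assumption 1, for every $\theta\in\Theta_{a^*}$ and every sequence $s$, Algorithm 1 satisfies*
$$\limsup\frac{\mathbb E_{\theta,s}[\tau]}{L}\le\frac1{\inf_{P\in\mathcal P(s)}\bar C(\theta,P)}.$$

**Corollary 1.** *Let $m=0$, and let $\underline C(\theta)$ be the infimum of $C_1(\theta,P)$ over i.i.d. laws $P$. On every sequence $s$, Algorithm 1 satisfies $\limsup\mathbb E_{\theta,s}[\tau]/L\le1/\underline C(\theta)$. No family of $\delta$-valid procedures guarantees a smaller constant on every sequence.*

For instance, this determines, for each $\theta$, the exact worst-case constant for Gaussian arms subject to bounded adversarial shifts.

### 5.4 Proof outline

**Lower bound.** A valid procedure that stops early defines a profitable bet against all alternatives, and relative entropy limits the profit of any bet. To bound the expected stopping time, we restart the procedure many times inside one long design. See Appendix A.

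**Upper bound.** Minimax duality turns $D_n(\pi,\lambda)$ into a statistic that tests $\lambda$. By compactness, finitely many statistics test all alternatives. Repeating them gives one trial whose payoff per period is nearly $C$. Exp3.P earns as much as any fixed trial, and wrong answers accumulate only bounded evidence. For Proposition 3, we show that a long run of Algorithm 1 can itself be imitated by a trial. See Appendix B.

## 6 Result 2: the price of robustness

This section and the next concern Example 1, with real-valued baselines.

### 6.1 The complexity is a channel capacity

A hypothesis $\lambda$ imputes the baseline $Z^\lambda_t=R_t-\langle\lambda^{(I_t)},X_t\rangle$. If $\lambda$ is correct, the imputed baselines are independent of the seed. If it is wrong, they leak information about the seed. Write $\mathbb I$ for mutual information.

**Proposition 4.** *In Example 1, $D_n(\pi,\lambda)=\mathbb I\big(\xi\,;X_{1:n},Z^\lambda_{1:n}\big)$.*

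Thus the seed acts as a message, the design as an encoder with feedback, and each wrong hypothesis as a channel. An optimal experiment transmits its own randomness as fast as possible through the worst of these channels.

### 6.2 Comparison with the model-based optimum

Suppose $\Lambda=\mathbb E[X_1X_1^\top]\succ0$. Let $\Delta_j=\langle\theta^{(a^*)}-\theta^{(j)},x_{\rm pop}\rangle$ and $\tilde\sigma^2=\sigma^2x_{\rm pop}^\top\Lambda^{-1}x_{\rm pop}$, where $\sigma>0$. The constant attained by DTS is
$$\Gamma_\theta=\min_{w}\max_{j\ne a^*}\frac{2\tilde\sigma^2}{\Delta_j^2}\Big(\frac1{w_{a^*}}+\frac1{w_j}\Big),$$
where $w$ ranges over probability vectors. Call the minimizer $p^*(\theta)$. Let $\kappa$ be the smallest constant such that $\mathbb E\langle b,X_1\rangle^4\le\kappa\,(\mathbb E\langle b,X_1\rangle^2)^2$ for all $b$.

**Proposition 5.** *If $P$ is stationary and $\mathrm{Var}(Y_1\mid X_1)\le\sigma^2$, then*
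$$1/C(\theta,P)\le\Gamma_\theta+\kappa k.$$
*If the contexts are i.i.d., the baselines are independent $N(0,\sigma^2)$ variables independent of the contexts, and the ball $\Theta$ is large enough, then also $1/C(\theta,P)\ge\Gamma_\theta$.*

Some additive term is unavoidable. The information in Proposition 4 is at most the entropy of $I_{1:n}$, so $1/C\ge1/\log k$. By contrast, $\Gamma_\theta\to0$ as the gaps grow.

### 6.3 A simple procedure

Consider the case without contexts, $R_t=\theta_{I_t}+y_t$, and now allow any $\theta\in\mathbb R^k$. Fix a measurable map $w$ from $\mathbb R^k$ to the simplex that is unchanged when a constant is added to every coordinate.

> **Algorithm 2.** Let $\hat\theta_1=0$ and $\hat\theta_{t,i}=\frac1{t-1}\sum_{\ell<t}\mathbb 1(I_\ell=i)R_\ell/\pi_{\ell,i}$. Draw $I_t$ from
> $$\pi_t=(1-t^{-1/4})\,w(\hat\theta_t)+t^{-1/4}/k.$$
> For each ordered pair $(a,j)$ of distinct arms, put $p_t=\pi_{t,a}/(\pi_{t,a}+\pi_{t,j})$, $b_t=\mathbb 1(I_t=a)$, and
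> $$V_t=b_t-p_t,\qquad U_t=b_t-\frac{1+p_t}3,\qquad\Omega_t=\frac{V_t^2+2p_t(1-p_t)}3,$$
> $$\tilde R_t=R_t-\frac{(1+p_t)\hat\theta_{t,a}+(2-p_t)\hat\theta_{t,j}}3 .$$
> Summing over $\ell\le t$ with $I_\ell\in\{a,j\}$, let
> $$S_t(g)=\sum V_\ell(\tilde R_\ell-gU_\ell),\qquad W_t(g)=\sum\Omega_\ell(\tilde R_\ell-gU_\ell)^2,\qquad B_t=\sum\Omega_\ell(\tilde R_\ell^2+U_\ell^2).$$
> Stop and announce $a$ once, for all $j\ne a$ and all $g\le0$,
> $$S_t(g)^2\ge\big(1+g^2+W_t(g)\big)\big(2\log(k/\delta)+\log(1+B_t)\big).\tag{4}$$

Condition (4) is a quadratic inequality in $g$, so it can be checked in closed form.

**Proposition 6.** *Algorithm 2 is $\delta$-valid. Suppose $\theta$ has a unique best arm $a^*$, and $w$ is continuous and strictly positive at $\theta$. Let $y$ be any sequence with $|y_t|=O(t^{1/10})$ and*
$$v=\limsup_t\frac1t\sum_{\ell\le t}(y_\ell-\bar y_t)^2<\infty,$$
*where $\bar y_t$ is the running mean. Then*
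$$\limsup\frac{\mathbb E[\tau]}L\le\max_{j\ne a^*}\Big(\frac1{w_{a^*}(\theta)}+\frac1{w_j(\theta)}\Big)\Big(\frac{2v}{\Delta_j^2}+\frac12\Big).\tag{5}$$
*With $w_i(\theta)=(\Gamma_\theta\,p_i^*(\theta)+1)/(\Gamma_\theta+k)$, the right side is at most $\Gamma_\theta+k$ whenever $v\le\sigma^2$. No family of $\delta$-valid procedures guarantees a constant below $\Gamma_\theta$ on all such sequences.*

This allocation is the Gaussian optimum plus one pull of each arm per unit of $L$. The choice $w=p^*$ needs no value of $\sigma^2$. It achieves $\Gamma_\theta$ evaluated at the variance $v+\max_j\Delta_j^2/4$.

## 7 Result 3: serially correlated confounders

Take two arms, no contexts and $\theta=(\Delta/2,-\Delta/2)$, with $\Theta$ the unit ball. Let $Y$ be a centered stationary Gaussian process with a continuous positive spectral density $f$, normalized so that white noise has $f=\sigma^2$. Write $\langle\cdot\rangle$ for the average over frequencies and $\Sigma_n$ for the covariance of $Y_{1:n}$. Put
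$$J=\sup_n\frac1n\max_{z\in\{-1,1\}^n}z^\top\Sigma_n^{-1}z .$$

**Proposition 7.**

*(a) We have $C\le J\Delta^2/8$, and $C/\Delta^2\to J/8$ as $\Delta\to0$. If $f$ is smallest at the highest frequency, then $J=1/\min f$.*

*(b) Valid procedures whose assignments are i.i.d. and independent of the baselines achieve no rate above $\langle1/f\rangle\,\Delta^2/8$.*

*(c) Procedures that remain valid when $y_t$ may depend on past arms and rewards achieve no rate above $e^{-\langle\log f\rangle}\Delta^2/8$.*

The upper bound in (a) uses only an alternative with the same law $P$. It therefore binds even an experimenter who knows and trusts that law. For small effects, dropping the model costs nothing to first order.

Part (c) covers any test whose justification uses only that $y_t$ is fixed before $I_t$ is drawn. This includes Algorithm 2 and the usual inverse-propensity martingales.

The latent process in Example 1 of Qin and Russo is a first-order autoregression. If it is the only noise and has coefficient $\varrho\in(0,1)$, the constants in (a), (b) and (c) are in the ratio
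$$(1+\varrho)^2:(1+\varrho^2):1.$$
This approaches $4:2:1$ for slowly varying confounders. For $1/f(\omega)=|1-\varrho e^{i\omega}|^{2q}$, the ratio of (a) to (c) is $(1+\varrho)^{2q}$, which is unbounded in $q$. A nearly optimal design alternates between the arms and occasionally re-randomizes the phase.

## 8 Conclusions and extensions

Sharp efficiency theory survives without a model of the confounders. The constant changes from Chernoff's to (3), and the change is small when effects are small.

**Computation and finite samples.** Validity holds for every $\delta$, but our upper bounds on sample size are asymptotic. For dependent states, (3) is a supremum over block lengths, and we evaluate it only in special cases. Practical designs that approach it remain to be found.

**Very slow contexts.** Algorithm 1 tests all alternatives within each trial. If contexts arrive in ever longer runs, no one of which identifies the answer, Proposition 3 can be vacuous. We have not determined the optimal constant for such sequences.

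## A Proofs of the lower bounds

### A.1 Bets and Proposition 1(b)

A *bet* of length $n$ is a design together with a function $e$ of the seed and the record, such that $\log e$ is bounded and
$$\mathbb E_{\lambda,s}[e]\le1\qquad\text{for all }\lambda\in\mathrm{Alt}_{a^*},\ s\in\mathcal S^n.$$

Given the record, the seed is distributed as $\xi$ conditioned on producing the recorded arms from the recorded inputs. This conditional law does not depend on $(\lambda,Q)$. Appending the seed to the record therefore leaves every divergence unchanged. The Donsker–Varadhan inequality then gives, for any bet,
$$\mathbb E_{\theta,P}[\log e]\le\inf_{\lambda\in\mathrm{Alt}_{a^*}}D_n(\pi,\lambda)\le(n+m)C.\tag{6}$$

Take a $\delta$-valid procedure and continue it in any way after it stops. Let $E=\{\tau\le n,\ \hat a=a^*\}$. Then $e=\frac12\delta^{-\mathbb 1(E)}$ is a bet, so $L\,\mathbb P(E)-\log2\le(n+m)C$. Stopping with any other answer has probability at most $\delta$. This proves Proposition 1(b). ∎

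### A.2 Expected sample size

**Lemma 1.** *Suppose $P$ is stationary and $\alpha(n)\to0$. Suppose that, along some sequence $\delta\to0$, $\delta$-valid procedures satisfy $\limsup\mathbb E[\min(\tau/L,z)]\le c$ for every $z>0$. Then $c\ge1/C$.*

*Proof.* We may assume that $c$ and $C$ are finite. Fix $\epsilon>0$ and integers $H>c/\epsilon$ and $M$. Divide time into slots $0,1,\dots$ of length $\ell=\lceil\epsilon L\rceil$, which exceeds $m$ for small $\delta$.

For each $j<M$, consider a run of the procedure that starts from the idle condition at slot $j$. It has its own seed and reward noise, and it is cut off after $H$ slots. Let $N_j$ be the number of slots it enters. Let $G_j$ indicate that it stops in time with answer $a^*$. By stationarity, validity and Markov's inequality,
$$\mathbb E N_j\le c/\epsilon+1+o(1),\qquad\mathbb E G_j\ge1-c/(H\epsilon)-o(1).$$

Build one design of length $(M+H)\ell$ as follows. Start with run 0. When a run ends, idle for the rest of its slot and for one further slot. Then start a new run, provided the slot index is below $M$. Let $E_j$ be the event that run $j$ is used.

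The event $E_j$ depends on states only through slot $j-2$. The pair $(N_j,G_j)$ depends only on states from slot $j$ onward and on independent randomness. The covariances of $\mathbb 1(E_j)$ with $N_j$ and $G_j$ are therefore at most $4H\alpha(\ell)=o(1)$ in absolute value. Since $\sum_j\mathbb 1(E_j)(N_j+1)\ge M$, the number of successes $G=\sum_j\mathbb 1(E_j)G_j$ satisfies
$$\mathbb EG\ge M\,\frac{1-c/(H\epsilon)}{c/\epsilon+2}-o(1).$$

Under any $\lambda\in\mathrm{Alt}_{a^*}$ and any fixed sequence, each run succeeds with conditional probability at most $\delta$. Hence $2^{-M}\delta^{-G}$ is a bet. Apply (6), divide by $L$ and let $\delta\to0$:
$$(M+H)\,\epsilon\,C\ge M\,\frac{1-c/(H\epsilon)}{c/\epsilon+2}.$$
Now let $M\to\infty$, then $H\to\infty$, then $\epsilon\to0$. ∎

Lemma 1 gives the lower bound in Proposition 1(c).

### A.3 Proof of Proposition 2

Given a design $\pi$ of length $n$, define the one-period design $w_i(x)=n^{-1}\sum_t\mathbb P(I_t=i\mid X_t=x)$. Fix $\lambda$ and a law $q$ on $\mathcal S$, and take $Q=q^{\otimes n}$.

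Let $d_0$ be the divergence between the context laws under $P$ and $q$. Let $d(i,x)$ be the divergence between the reward laws given $(i,x)$ under $(\theta,P)$ and $(\lambda,q)$. By the chain rule,
$$D_{\rm KL}(M^\pi_{\theta,P}\|M^\pi_{\lambda,Q})=\sum_{t\le n}\big(d_0+\mathbb E\,d(I_t,X_t)\big)=n\,D_{\rm KL}(M^w_{\theta,P}\|M^w_{\lambda,q}).$$
Thus $D_n(\pi,\lambda)\le nD_1(w,\lambda)$ for all $\lambda$, and $C_n\le nC_1$. ∎

## B Proofs of the upper bounds

### B.1 Duality

For a nonempty compact set $F\subset\Theta\times\mathcal S^n$, write $\|u\|_F=\max_{(\lambda,s)\in F}\int u\,d\nu_{\lambda,s}$. For a law $Q$ on $F$, write $\nu_Q=\int\nu_{\lambda,s}\,dQ$.

**Lemma 2.** *For any design $\pi$, with $M=M^\pi_{\theta,P}$,*
$$\min_QD_{\rm KL}(M\,\|\,\pi\nu_Q)=\sup\big\{\mathbb E_M\log(u/\pi):\ u>0\text{ continuous},\ \|u\|_F<1\big\}.$$

*Proof.* By (1), $\pi>0$ holds $M$-almost surely and $\mathbb E_M[-\log\pi]$ is finite. Therefore
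$$D_{\rm KL}(M\|\pi\nu_Q)=\mathbb E_M[-\log\pi]+D_{\rm KL}(M\|\nu_Q).$$
The variational formula for relative entropy with respect to a finite measure gives
$$D_{\rm KL}(M\|\nu_Q)=\sup_u\Big\{\mathbb E_M\log u-\int u\,d\nu_Q+1\Big\},$$
where $u$ ranges over positive continuous functions. The bracket is concave and continuous in $u$. It is affine and weakly continuous in $Q$, which ranges over a compact convex set. By Sion's minimax theorem, the minimum over $Q$ equals $\sup_u\{\mathbb E_M\log u-\|u\|_F+1\}$. The best scaling of any $u$ has $\|u\|_F=1$, and requiring $\|u\|_F<1$ does not change the supremum of $\mathbb E_M\log u$. ∎

**Lemma 3.** *If a bet of length $n$ has $\mathbb E_{\theta,P}[\log e]>c$, then some trial on $a^*$ of duration $n+m$ has expected payoff above $c$ under $(\theta,P)$.*

*Proof.* Take $F=\mathrm{Alt}_{a^*}\times\mathcal S^n$. As in (6), the left side of Lemma 2 exceeds $c$. So some $u$ with $\|u\|_F<1$ satisfies
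$$\int(\pi\log u-\pi\log\pi)\,d\nu_{\theta,P}>c,\qquad\text{where }\nu_{\theta,P}=\int\nu_{\theta,s}\,dP.$$
Both strict inequalities survive when $u$ is replaced by a nearby member of the countable dense set.

Each propensity function of $\pi$ is a Borel map into the simplex. It is therefore a $\nu_{\theta,P}$-almost everywhere limit of maps from the countable dense set. The integral converges along this approximation by bounded convergence. Condition (2) does not involve $\pi$, so it continues to hold. ∎

### B.2 Good trials exist

For a trial $T$ of duration $N$, let $\phi_T(s)$ be its expected payoff under $\theta$ when started at the beginning of the sequence $s$, divided by $N$. This is a continuous function of finitely many coordinates of $s$. Write $P\phi_T=\int\phi_T\,dP$. From here on, trials are on $a^*$ or null.

**Lemma 4.** *If $P$ is stationary and ergodic, then $\sup_TP\phi_T=C(\theta,P)$.*

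*Proof.* The inequality $\le$ follows from (6). The null trial handles the case $C=0$. Otherwise fix $0<\rho<C$. Choose $n$ and $\pi$ with $\inf_\lambda D_n(\pi,\lambda)>\rho N$, where $N=n+m$.

For each $\lambda\in\mathrm{Alt}_{a^*}$, Lemma 2 gives a function $u$ with $\mathbb E\log(u/\pi)>\rho N$ and $\|u\|_{\{\lambda\}\times\mathcal S^n}<1$. By continuity, the second inequality holds on a neighborhood of $\lambda$. By compactness, finitely many functions $u_1,\dots,u_d$ cover $\mathrm{Alt}_{a^*}$ in this way. Let $\ell_j$ be $\log(u_j/\pi)$ truncated from above, at a level high enough that $\mathbb E\ell_j>\rho N$. Each $\ell_j$ is bounded.

A *block* runs $\pi$ with a fresh seed and then idles for $m$ periods. A *group* consists of $B$ blocks followed by one idle period. Run $N$ groups and set
$$\log e=\min_{j\le d}\ \sum_{\text{blocks}}\ell_j .$$
On a fixed sequence the blocks are independent. For each $\lambda\in\mathrm{Alt}_{a^*}$, some $j$ has $\mathbb E_{\lambda,s}[\exp\ell_j]\le1$ in every block. So $e$ is a bet.

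We claim that the average of $\ell_j$ over the $NB$ blocks converges to $\mathbb E\ell_j$ in $L^1$ as $B\to\infty$. By conditional independence, we may replace each term by its mean given the states. That mean is a fixed bounded function $\varphi$ composed with a power of the shift $\mathsf S$. By the mean ergodic theorem,
$$B^{-1}\sum_{b<B}\varphi\circ\mathsf S^{Nb}\to\varphi^*\quad\text{in }L^1,\qquad\text{where }\varphi^*\circ\mathsf S^N=\varphi^*.$$
Group $q\in\{0,\dots,N-1\}$ starts at offset $q(NB+1)$. By stationarity, its average is within $o(1)$ of $\varphi^*\circ\mathsf S^q$ in $L^1$. The function $N^{-1}\sum_q\varphi^*\circ\mathsf S^q$ is shift invariant, so it equals $\mathbb E\ell_j$ by ergodicity. This proves the claim.

It follows that $\mathbb E[\log e]/(NB)\to\min_j\mathbb E\ell_j>\rho N$. The bet has length $N(NB+1)$. For large $B$, Lemma 3 gives a trial with $P\phi_T>\rho$. ∎

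In particular, $C(\theta,\cdot)$ is measurable on ergodic laws, so $\bar C$ is well defined.

### B.3 The algorithm competes with every trial

Imagine that Algorithm 1 keeps running after it stops. Let $t_r=\sum_{q\le r}q^7$ be the end of stage $r$, and let $A_a(t_r)$ be the value of $A_a$ at that time.

Fix a sequence $s$ and suppose the true parameter lies in $\mathrm{Alt}_a$. Every trial starts from the idle condition. By (1) and (2), $\exp A_a$ is a nonnegative supermartingale along completed trials. Ville's inequality gives
$$\mathbb P(\sup A_a\ge z)\le e^{-z}.\tag{7}$$
A union bound over $a$ proves that Algorithm 1 is $\delta$-valid.

**Lemma 5.** *For each trial $T$ there is a constant $c_T$ with the following property. For every sequence $s$, there is a random variable $Z\ge0$ with $\mathbb E_{\theta,s}Z\le c_T$ such that, for all $r$,*
$$A_{a^*}(t_r)\ge t_r\,P_{t_r}\phi_T-c_T\,t_r^{7/8}-Z .$$

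*Proof.* Draw in advance the offsets, seeds and reward noise for every pair of an epoch and a trial. Given $s$, this fixes a table of rewards for Exp3.P.

With $d$ actions, $M$ rounds and rewards in $[0,1]$, the regret of Exp3.P is at most $5.15\sqrt{Md\log(d/\eta)}$ with probability at least $1-\eta$ [Bubeck and Cesa-Bianchi, 2012, Theorem 3.2]. After rescaling, its regret in stage $r$ is $O(r^6)$ with probability at least $1-e^{-r}$.

Suppose $T$ is eligible in stage $r$. By Hoeffding's inequality, its total reward in the table is at least its mean minus $O(r^6)$, with probability at least $1-e^{-r}$. Because of the random offset, each start time at which $T$ fits within an epoch is used with probability $1/N$. The mean is therefore the sum of $\phi_T$ over the shifts of $s$ that start in the stage, up to an error $O(1)$ per epoch.

These errors sum over stages to $O(r^7)=O(t_r^{7/8})$. A stage in which either bound fails loses at most $O(r^8)$, and $\sum_r r^8e^{-r}<\infty$. The stages before $T$ becomes eligible lose a constant.

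This bounds $\sum_aA_a(t_r)$ from below. For $a\ne a^*$, (7) gives $\mathbb E[\sup A_a]\le1$, so those terms can be absorbed into $Z$. ∎

Since $t_{r+1}/t_r\to1$, the following holds for any $\rho,\epsilon>0$, with a constant $c_\epsilon$. If $A_{a^*}(t_r)\ge\rho t_r-Z'$ for all $r$, where $Z'\ge0$, then
$$\tau\le(1+\epsilon)\,\frac{L+\log|\mathcal A|+Z'}{\rho}+c_\epsilon.\tag{8}$$
In each use below, $Z'$ does not depend on $\delta$.

### B.4 Completing the proof of Proposition 1

Fix $0<\rho<C$ and use Lemma 4 to choose $T$ with $P\phi_T>\rho$. By Birkhoff's theorem, $P_t\phi_T\to P\phi_T$ almost surely. Lemma 5 then gives (8) with $Z'$ almost surely finite. Letting $\rho\uparrow C$ and $\epsilon\downarrow0$ proves (a).

For (c), let $S_t=t(P_t\phi_T-P\phi_T)$. This is a sum of bounded, centered, stationary variables. Their mixing coefficients are bounded by those of $P$, up to a fixed shift of the index. For such sums, $\sum n^2\alpha(n)<\infty$ implies $\mathbb ES_t^6=O(t^3)$ [Yokoyama, 1980].

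With $\gamma=(P\phi_T-\rho)/2$, we may take
$$Z'=Z+\text{const}+\sum_t(|S_t|-\gamma t)^+ .$$
This has finite mean, since $\mathbb E(|S_t|-\gamma t)^+\le\mathbb ES_t^6/(\gamma t)^5=O(t^{-2})$. Taking expectations in (8) gives $\limsup\mathbb E[\tau]/L\le1/C$. Lemma 1 gives the reverse bound. ∎

### B.5 Proofs of Proposition 3 and Corollary 1

We first show that every stationary $P$, ergodic or not, satisfies
$$\sup_TP\phi_T\ge\bar C(\theta,P).\tag{9}$$
Under each ergodic component $P'$, Lemmas 4 and 5 give $\liminf_rA_{a^*}(t_r)/t_r\ge C(\theta,P')$ almost surely. Lemma 5 for the null trial gives $A_{a^*}(t_r)+c\,t_r^{7/8}+Z\ge0$ with $\mathbb EZ\le c$. By Fatou's lemma,
$$\liminf_r\mathbb E_{\theta,P}[A_{a^*}(t_r)]/t_r\ge\bar C(\theta,P).$$
The first $t_r$ periods of Algorithm 1, together with $e=\exp A_{a^*}(t_r)$, form a bet. Lemma 3 now gives (9).

Fix $s$ and $0<\rho<\inf_{P\in\mathcal P(s)}\bar C(\theta,P)$. By (9), the weakly open sets $\{P:P\phi_T>\rho\}$ cover the compact set $\mathcal P(s)$. Choose a finite subcover. It contains $P_t$ for all large $t$.

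Apply Lemma 5 to each of these finitely many trials. For any $\rho'\in(0,\rho)$, we obtain $A_{a^*}(t_r)\ge\rho't_r-Z'$ for all $r$, with $\mathbb E_{\theta,s}Z'<\infty$. Proposition 3 follows from (8).

For the corollary, note that $C\ge C_1$ when $m=0$, and that $C_1$ depends only on the one-period marginal of $P$. Hence $\bar C(\theta,P)\ge\underline C(\theta)$ for every stationary $P$.

Conversely, suppose a valid family has $\limsup\mathbb E_{\theta,s}[\tau]/L\le c$ for every $s$. Under any i.i.d. law $P$, the reverse Fatou lemma gives the hypothesis of Lemma 1. So $c\ge1/C_1(\theta,P)$ by Proposition 2, and thus $c\ge1/\underline C(\theta)$. ∎

## C Proofs from Section 6

### C.1 Proof of Proposition 4

Given the seed, the record and $(X,Z^\lambda)_{1:n}$ determine each other. Indeed, one can replay the design and recover each $R_t$ as $Z_t^\lambda+\langle\lambda^{(I_t)},X_t\rangle$.

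Under $(\lambda,Q)$, the pair $(\xi,(X,Z^\lambda)_{1:n})$ has the product law $\mathrm{Law}(\xi)\otimes Q$. The divergence from its law under $(\theta,P)$ to this product is minimized when $Q$ is the marginal law of $(X,Z^\lambda)_{1:n}$. The minimum is the mutual information. ∎

### C.2 A two-arm inequality

**Lemma 6.** *Let $b\sim\mathrm{Bernoulli}(p)$ with $0<p<1$. Put $q=1-p$, $V=b-p$, $U=b-(1+p)/3$ and $\Omega=(V^2+2pq)/3$.*

*(i) $\mathbb E\exp(zV-z^2\Omega/2)\le1$ for every real $z$.*

*(ii) $\mathbb EV=\mathbb E[\Omega U]=0$, $\ \mathbb E[VU]=\mathbb E\Omega=pq$, and $\mathbb E[\Omega U^2]\le pq/4$.*

*(iii) If $Y$ is independent of $b$ and has variance at most $\sigma^2$, then*
$$\mathbb I(b\,;Y+Db)\ge\frac{pq\,D^2}{2\sigma^2+D^2/2}.$$

*Proof.* (i) We use the inequality $e^{x-x^2/6}\le1+x+x^2/3$ of Delyon [2009]. It holds because $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. Taking $x=zV$ gives $\mathbb Ee^{zV-z^2V^2/6}\le1+z^2pq/3\le e^{z^2pq/3}$.

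(ii) The triple $(V,U,\Omega)$ equals $\big(q,\frac{1+q}3,\frac{q(1+p)}3\big)$ with probability $p$. It equals $\big(-p,-\frac{1+p}3,\frac{p(1+q)}3\big)$ otherwise. The identities follow, and $\mathbb E[\Omega U^2]=pq(2+pq)/9\le pq/4$.

(iii) After subtracting a constant, the observation is $Z=Y+DU$ with $\mathbb EY=0$. If $b$ and $Z$ were independent, then $\exp(\beta ZV-\beta^2Z^2\Omega/2)$ would have mean at most one, by (i). The Donsker–Varadhan inequality and (ii) give
$$\mathbb I(b;Z)\ge\beta pqD-\tfrac12\beta^2pq\,(\sigma^2+D^2/4).$$
Optimize over $\beta$. ∎

Write $\psi(x,y)=xy/(x+y)$. This function is concave and homogeneous, hence superadditive. For $w_i=(\Gamma_\theta p_i^*+\kappa)/(\Gamma_\theta+\kappa k)$, it follows that
$$(\Gamma_\theta+\kappa k)\,\psi(w_{a^*},w_j)\ge\Gamma_\theta\,\psi(p^*_{a^*},p^*_j)+\frac\kappa2\ge\frac{2\tilde\sigma^2}{\Delta_j^2}+\frac\kappa2 .\tag{10}$$

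### C.3 Proof of Proposition 5

**Upper bound.** Use the one-period design that draws $I$ from the vector $w$ in (10). For $\lambda\in\mathrm{Alt}_{a^*}$, some arm $j\ne a^*$ is at least as good as $a^*$ under $\lambda$. The vector
$$b=(\theta^{(a^*)}-\lambda^{(a^*)})-(\theta^{(j)}-\lambda^{(j)})$$
then satisfies $\langle b,x_{\rm pop}\rangle\ge\Delta_j$. Put $\zeta=\langle b,X\rangle^2$. By Cauchy–Schwarz, $\mathbb E\zeta\ge\Delta_j^2\sigma^2/\tilde\sigma^2$.

Condition on $X$ and on the event $I\in\{a^*,j\}$. The chain rule for mutual information and Lemma 6(iii) give the first inequality below, and Cauchy–Schwarz gives the second:
$$\frac{D_1(w,\lambda)}{\psi(w_{a^*},w_j)}\ge\mathbb E\,\frac{\zeta}{2\sigma^2+\zeta/2}\ge\frac{(\mathbb E\zeta)^2}{2\sigma^2\mathbb E\zeta+\mathbb E[\zeta^2]/2}\ge\Big(\frac{2\tilde\sigma^2}{\Delta_j^2}+\frac\kappa2\Big)^{-1}.$$
By (10), $C\ge C_1\ge1/(\Gamma_\theta+\kappa k)$.

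**Lower bound.** Let $\gamma=\Lambda^{-1}x_{\rm pop}/(x_{\rm pop}^\top\Lambda^{-1}x_{\rm pop})$. Then $\langle\gamma,x_{\rm pop}\rangle=1$ and $\gamma^\top\Lambda\gamma=\sigma^2/\tilde\sigma^2$. For a design of length $n$, define the probability vector
$$w_i=\frac{\sum_t\mathbb E[\mathbb 1(I_t=i)\langle\gamma,X_t\rangle^2]}{n\,\gamma^\top\Lambda\gamma}.$$
For $c\in[0,\Delta_j]$, obtain $\lambda$ from $\theta$ by subtracting $c\gamma$ from $\theta^{(a^*)}$ and adding $(\Delta_j-c)\gamma$ to $\theta^{(j)}$. Arms $a^*$ and $j$ are then tied. "Large enough" means that $\Theta$ contains these points. Taking $Q=P$ gives
$$D_n(\pi,\lambda)\le n\,\frac{w_{a^*}c^2+w_j(\Delta_j-c)^2}{2\tilde\sigma^2}.$$
The minimum over $c$ is $n\,\psi(w_{a^*},w_j)\Delta_j^2/(2\tilde\sigma^2)$. Its minimum over $j$ is at most $n/\Gamma_\theta$. ∎

### C.4 Proof of Proposition 6

**Validity.** Let the true parameter be $\lambda$, and suppose $a$ is not its unique best arm. Fix $j\ne a$ with $g=\lambda_a-\lambda_j\le0$. On the event $I_t\in\{a,j\}$, the value of $\tilde R_t-gU_t$ is determined before $I_t$ is drawn. By Lemma 6(i), $\exp(\beta S_t(g)-\beta^2W_t(g)/2)$ is a supermartingale for every $\beta$.

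Following the method of mixtures [de la Peña et al., 2004], integrate over $\beta\sim N(0,1/(1+g^2))$. This gives the supermartingale
$$\Big(1+\frac{W_t(g)}{1+g^2}\Big)^{-1/2}\exp\Big(\frac{S_t(g)^2}{2(1+g^2+W_t(g))}\Big).$$
Since $W_t(g)\le(1+g^2)B_t$, condition (4) forces it to be at least $k/\delta$. Ville's inequality and a union bound over $a$ complete the argument.

**Sample size.** Say that a sequence converges *quickly* if, for every $\epsilon>0$, the last time it is more than $\epsilon$ from its limit has finite moments of all orders. We use two facts.

1. If a martingale $M_t$ has increments bounded by a deterministic $O(t^{0.35})$, then $M_t/t\to0$ quickly. This follows from Azuma's inequality.
2. Suppose $Z_t\to0$ quickly and $|Z_t|$ has a deterministic polynomial bound. Then $t^{-1}\sum_{\ell\le t}c_\ell|Z_\ell|\to0$ quickly, for any deterministic $c_\ell\ge0$ with $\sum_{\ell\le t}c_\ell=O(t)$. To see this, split the sum at the last time that $|Z_\ell|>\epsilon$.

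Set $\bar y_0=0$. By the first fact, $\hat\theta_{t,i}-\theta_i-\bar y_{t-1}\to0$ quickly. Hence $\pi_t\to w(\theta)$ quickly.

Fix the pair $(a^*,j)$ and let $h=\psi(w_{a^*}(\theta),w_j(\theta))$. Put $d_t=y_t-\bar y_{t-1}$. The identity
$$\sum_{\ell\le t}(y_\ell-\bar y_t)^2=\sum_{\ell\le t}\frac{\ell-1}{\ell}\,d_\ell^2$$
shows that $\limsup t^{-1}\sum_{\ell\le t}d_\ell^2=v$.

For $g\le0$, let $D=\Delta_j-g\ge\Delta_j$. In periods with $I_t\in\{a^*,j\}$,
$$\tilde R_t-gU_t=d_t+DU_t+\eta_t,$$
where $\eta_t$ does not depend on $g$, is polynomially bounded, and tends to zero quickly.

Lemma 6(ii) gives the conditional means of all terms in the following sums, which run over these periods. By the two facts, for each $\epsilon>0$ there is a time with finite mean after which
$$\Big|\sum V_\ell d_\ell\Big|,\quad\Big|\sum\Omega_\ell U_\ell d_\ell\Big|,\quad\sum|\eta_\ell|,\quad\sum\eta_\ell^2\quad\text{are all at most }\epsilon t,$$
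and
$$\sum V_\ell U_\ell\ge(h-\epsilon)t,\qquad\sum\Omega_\ell d_\ell^2\le(hv+\epsilon)t,\qquad\sum\Omega_\ell U_\ell^2\le(h/4+\epsilon)t.$$
Since $|V_\ell|\le1$ and $\Omega_\ell\le1$, after that time we have, for all $g\le0$,
$$S_t(g)\ge t\big((h-\epsilon)D-2\epsilon\big),\qquad\sqrt{W_t(g)/t}\le\sqrt{h(v+D^2/4)+\epsilon(1+D)^2}+\sqrt\epsilon .$$

Also $1+g^2\le(1+\Delta_j^{-2})D^2$. Because $D\ge\Delta_j>0$, the errors are small relative to the main terms, uniformly in $g$. So for each $\epsilon'>0$ there is a time with finite mean, not depending on $\delta$, after which
$$\inf_{g\le0}\frac{S_t(g)^2}{2(1+g^2+W_t(g))}\ge(1-\epsilon')\,\frac{t\,h}{2v/\Delta_j^2+1/2}.$$
Finally, $\log(1+B_t)=O(\log t)$ deterministically. Comparing with (4) gives (5).

**The remaining claims.** The maps $p^*$ and $\Gamma$ are continuous wherever the best arm is unique [Garivier and Kaufmann, 2016]. At ties, take $w$ uniform. The bound $\Gamma_\theta+k$ is then (10) with $\kappa=1$.

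An i.i.d. $N(0,\sigma^2)$ sequence almost surely satisfies the hypotheses with $v=\sigma^2$. If a valid family guaranteed a constant $c$ on all such sequences, the reverse Fatou lemma would give the hypothesis of Lemma 1. That lemma and Proposition 5, applied on a large ball, give $c\ge\Gamma_\theta$. ∎

## D Proof of Proposition 7

Let $\lambda=(c,c)$ and $d_t=\theta_{I_t}-c$, so that $Z^\lambda=Y+d$. Given the seed, $d_t$ is a function of $Y_{1:t-1}$. The map $Y\mapsto Z^\lambda$ is therefore a volume-preserving bijection. Taking $Q=P$ gives
$$D_n(\pi,\lambda)\le\tfrac12\,\mathbb E[d^\top\Sigma_n^{-1}d]+\mathbb E[d^\top\Sigma_n^{-1}Y]=\tfrac12\,\mathbb E[d^\top\Sigma_n^{-1}d].\tag{11}$$
The cross term vanishes because $(\Sigma_n^{-1}Y)_t$ is centered and independent of $(\xi,Y_{1:t-1})$.

**(a)** With $c=0$ we have $d\in\{\pm\Delta/2\}^n$, and (11) gives $C\le J\Delta^2/8$.

Conversely, let $z\in\{-1,1\}^n$ maximize $J_n=z^\top\Sigma_n^{-1}z$. Toss a fair coin $b$. Play the pattern $z$ if $b=1$ and $-z$ otherwise, where $+1$ denotes arm 1. For any alternative $\lambda$, the statistic $z^\top\Sigma_n^{-1}Z^\lambda/J_n$ is the sum of a constant, a term $Db$ with $D\ge\Delta$, and independent noise of variance $1/J_n$. By Proposition 4 and Lemma 6(iii),
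$$C\ge\frac{J_n\Delta^2}{n\,(8+2J_n\Delta^2)}.$$
Divide by $\Delta^2$, let $\Delta\to0$, and take the supremum over $n$.

Since $\Sigma_n\succeq(\min f)I$, we have $J\le1/\min f$. For the alternating pattern, $z^\top\Sigma_n^{-1}z\ge n^2/(z^\top\Sigma_nz)$. By Fejér's theorem, $z^\top\Sigma_nz/n$ converges to the value of $f$ at the highest frequency. This proves the last claim in (a).

**(b)** Take $c=\mathbb E\theta_{I_t}$. The $d_t$ are independent and centered, with variance at most $\Delta^2/4$. So (11) is at most $\Delta^2\operatorname{tr}(\Sigma_n^{-1})/8$.

Each diagonal entry of $\Sigma_n^{-1}$ is the reciprocal of the variance of one $Y_t$ given the others. By Kolmogorov's interpolation formula, it is at most $\langle1/f\rangle$. Now apply the argument of Appendix A.1, using only the first inequality in (6).

**(c)** Take $\lambda=0$. Let nature draw $y_t$ from the conditional law of $Y_t$ under $P$, given that $Y_\ell=R_\ell-\theta_{I_\ell}$ for all $\ell<t$. Given the past and $I_t$, the reward is Gaussian in both this environment and the true one. The variances agree and the means differ by $\Delta/2$.

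By the Kolmogorov–Szegő formula, the common variance is at least $e^{\langle\log f\rangle}$. The divergence over $n$ periods is therefore at most $ne^{-\langle\log f\rangle}\Delta^2/8$. As in Appendix A.1, this quantity bounds $L\,\mathbb P(\tau\le n,\hat a=1)-\log2$, which gives the claim. ∎
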